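\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Sharp Welfare Guarantees for Constant Saving Rates in\\ Finite Horizon Optimal Economic Growth Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much welfare is lost in a finite horizon optimal economic growth problem if the saving rate is held constant. Suppose that the per capita production function is nondecreasing with elasticity at most $\alpha<1$, and that the utility function is nondecreasing, concave, and nonnegative. We prove that saving the fraction $\alpha$ of output yields at least $1-\alpha$ times the optimal value, whatever the horizon, the discount rate, the growth rate of labor, and the initial capital. The constant is sharp, and no other saving policy fixed in advance achieves it for this whole class of problems. For a given concave production function there is a dichotomy. If the labor share is bounded away from zero, one constant rate secures a fixed fraction of the optimum for all such utilities and all parameters. Otherwise, piecewise constant policies with a bounded number of revisions secure no fixed fraction, even when they are adapted to the data.
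\end{abstract}

\section{Introduction}

Growth theory treats saving in two ways. Solow \cite{Solow} and Swan \cite{Swan} let the economy save a constant fraction of its output. Ramsey \cite{Ramsey}, Cass \cite{Cass}, and Koopmans \cite{Koopmans} let a planner choose that fraction at every moment. Huong \cite{Huong} established existence theorems for the finite horizon planning problem, called $(GP)$ below, and stressed that neither a constant saving rate nor the classical saving behavior is imposed there. The same paper points out that an optimal policy may be too irregular to be carried out. These two remarks suggest a question: \textit{how much of the optimal value can be lost by using the simplest policy of all, a constant one?}

The closest earlier results are of three kinds. Phelps \cite{Phelps} showed that, among steady states, consumption is largest when the saving rate equals the capital share. This is the \textit{golden rule}; it does not compare transition paths. Next, for Cobb--Douglas production, isoelastic utility, and an infinite horizon, a constant rate is exactly optimal when the parameters satisfy a special relation; see Kurz \cite{Kurz} and \cite[Chapter~2]{BS}. Finally, Cochrane \cite{Cochrane} and Krusell and Smith \cite{KS} found small losses from rules of thumb in calibrated models, and Christiaans \cite{Christiaans} argued that a ``golden rule of thumb'' performs well as a substitute for the optimizing model. We know of no earlier sharp bound on the loss that is uniform in the preferences, the horizon, and the initial capital.

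This paper gives such a bound. Let the production function be nondecreasing with elasticity at most $\alpha\in(0,1)$; it need not be concave or differentiable. Let the utility function be nondecreasing and concave. Theorem~\ref{main} says that \textit{no feasible consumption path gives more welfare than the output path of the economy that saves at the constant rate $\alpha$}. That economy consumes the fraction $1-\alpha$ of its output. So, for a nonnegative utility, it attains at least $1-\alpha$ times the optimal value. In a Cobb--Douglas economy with capital share $1/3$, for example, the golden rule always delivers at least two thirds of the optimum.

Three further results complete the picture.
\begin{itemize}
\item The constant $1-\alpha$ cannot be raised by fitting the constant rate to all the data, nor by fitting a time-dependent policy to all the data except the horizon (Proposition~\ref{limit}). Among all measurable policies fixed in advance, only $s\equiv\alpha$ guarantees it for the whole class of problems (Theorem~\ref{unique}).
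\item For a concave production function, a positive guarantee that is uniform in the utility and the parameters exists exactly when the labor share is bounded away from zero. Allowing any bounded number of revisions of the rate does not change this criterion (Theorem~\ref{dichotomy}).
\item The bound extends to several capital goods that are diluted at a common rate. Here we prove it for power utilities and a time-independent technology, and for linear utility and a technology that varies arbitrarily in time within the elasticity bounds (Theorem~\ref{several}).
\end{itemize}

The worst-case viewpoint and the use of a potential function come from the analysis of online algorithms \cite{ST}; see \cite{BKK} for the allocation of a fixed resource over an unknown horizon. Measuring a welfare loss by a proportional change of consumption follows Lucas \cite{Lucas}. The reduction of concave utilities to the functions $\min\{c,m\}$ is standard in the theory of majorization. The new ingredients are the particular potential of Subsection~\ref{sec-potential}, whose size controls its own gradient, and an estimate for economies that start with too much capital.

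Section~\ref{sec-prelim} describes the model and the potential. General problems are treated in Section~\ref{sec-general}. Section~\ref{sec-typical} uses typical problems to prove sharpness and uniqueness. Section~\ref{sec-further} discusses the labor share and the classical saving behavior.

\section{Preliminaries}\label{sec-prelim}

We write $\R_+=[0,\infty)$ and $x^+=\max\{x,0\}$. One-sided derivatives carry the subscripts $\pm$. We will use \textit{Bonnet's mean value theorem}: if $g$ is nonnegative and nonincreasing on $[a,b]$ and $q$ is integrable, then $\int_a^b gq=g(a)\int_a^\xi q$ for some $\xi\in[a,b]$.

\subsection{Optimal Economic Growth Models}

The data are a per capita production function $\phi$, a utility function $\omega$, and four \textit{parameters}: the horizon $T>0$, the discount rate $\lambda\ge0$, the growth rate of labor $\sigma>0$, and the initial capital-to-labor ratio $k_0>0$. A \textit{saving policy} is a measurable function $s$ with values in $[0,1]$. It generates capital $k$ and consumption $c_s$ by
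\begin{equation}\label{state}
\dot k=s\phi(k)-\sigma k,\qquad k(0)=k_0,\qquad c_s=(1-s)\phi(k).
\end{equation}
The problem $(GP)$ of \cite{Huong} (see also \cite[Chapter~5]{Takayama}) is to maximize $J(c_s)$, where
\[
J(c)=\int_0^T\omega(c(t))e^{-\lambda t}\,dt.
\]
We denote its optimal value by $V$. Starting at time $0$ is no restriction, since a shift of time multiplies $J$ by a positive constant.

A utility $\omega:\R_+\to\R$ is called \textit{admissible} if it is continuous, nondecreasing, and concave. If it is also nonnegative, then
\begin{equation}\label{scale}
J(\rho c)\ge\rho J(c)\qquad\text{for }\rho\in[0,1].
\end{equation}
For $\alpha\in(0,1)$ we consider the following condition.
\begin{itemize}
\item[$(E_\alpha)$] The function $\phi:\R_+\to\R_+$ is continuous and nondecreasing, and $\phi(k)/k^\alpha$ is positive and nonincreasing on $(0,\infty)$.
\end{itemize}
For a positive differentiable $\phi$, it means that the capital share $k\phi'(k)/\phi(k)$ lies in $[0,\alpha]$. It implies
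\begin{equation}\label{elast}
\phi(k)\le\max\{1,k/h\}^\alpha\phi(h)\qquad(k,h>0).
\end{equation}
If $\phi$ satisfies $(E_\alpha)$, or is continuous and concave, then it is locally Lipschitz on $(0,\infty)$ and grows at most linearly. Each policy then generates a unique path, and $k(t)\ge k_0e^{-\sigma t}$. For admissible $\omega$ the value $V$ is attained by \cite[Theorem~3.1]{Huong}, although we will not need this.

\subsection{A Potential Function}\label{sec-potential}

It costs nothing here to allow $d\ge1$ capital goods. Fix $a=(a_1,\dots,a_d)$ with $a_i>0$ and $\alpha:=\sum_i a_i<1$. For $k,h\in(0,\infty)^d$ put
\[
R(k,h)=\prod_{i=1}^d\max\{1,k_i/h_i\}^{a_i},\qquad
\Psi(k,h)=\int_0^\infty\big[R(k,h+va)-1\big]\,dv.
\]
One may think of $\Psi$ as a bound on the extra output that an economy with frozen capital $k$ can produce before a second economy, which starts from $h$ and saves at the rates $a_i$, catches up with it. Clearly $\Psi$ is nonnegative, nondecreasing in each $k_i$, and positively homogeneous of degree one. It vanishes when $k\le h$ componentwise.

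\begin{lemma}\label{potential}
The function $\Psi$ is continuously differentiable, and
\begin{equation}\label{shift}
\sum_i a_i\,\partial_{h_i}\Psi(k,h)=1-R(k,h).
\end{equation}
If $\Psi(k,h)\le h_i/a_i$, then $0\le\partial_{k_i}\Psi(k,h)\le1$.
\end{lemma}

\begin{proof}
Locally in $(k,h)$, the integrand vanishes for large $v$ and is Lipschitz uniformly in $v$. At a given $(k,h)$ it is differentiable for all but finitely many $v$. With $v_i=(k_i-h_i)^+/a_i$, dominated convergence gives
\[
\partial_{k_i}\Psi=\frac{a_i}{k_i}\int_0^{v_i}R(k,h+va)\,dv,\qquad
\partial_{h_i}\Psi=-\int_0^{v_i}\frac{a_iR(k,h+va)}{h_i+va_i}\,dv.
\]
Both expressions are continuous. Differentiating the identity $\Psi(k,h+\tau a)=\int_\tau^\infty[R(k,h+va)-1]\,dv$ at $\tau=0$ gives \eqref{shift}. If $k_i\le h_i$, then $\partial_{k_i}\Psi=0$. If $k_i>h_i$, then $R\ge1$ yields
\[
0\le\partial_{k_i}\Psi\le\frac{a_i}{k_i}(v_i+\Psi)=1-\frac{h_i-a_i\Psi}{k_i}.
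\]
This proves the last assertion.
\end{proof}

Now let $f:[0,T]\times(0,\infty)^d\to(0,\infty)$ be a technology such that $f(\cdot,k)$ is measurable and bounded for each $k$, and
\begin{equation}\label{fcond}
f(t,k)\le R(k,h)f(t,h)\qquad\text{for all }t,k,h.
\end{equation}
Thus $f$ is nondecreasing in each $k_i$, with elasticity at most $a_i$. Given measurable $s_i\ge0$ with $\sum_i s_i\le1$, consider two economies with the same initial capital $k(0)=h(0)\in(0,\infty)^d$:
\begin{equation}\label{two}
\begin{aligned}
\dot k_i&=s_if(t,k)-\sigma k_i, &\qquad c&=\Big(1-\sum_i s_i\Big)f(t,k),\\
\dot h_i&=a_iy-\sigma h_i, & y&=f(t,h).
\end{aligned}
\end{equation}
By \eqref{fcond}, $f$ is locally Lipschitz in $k$ and has at most linear growth, uniformly in $t$. Hence both systems have unique positive solutions on $[0,T]$.

\begin{proposition}\label{key}
Let $t_1\in[0,T)$, and let $w:[t_1,T]\to\R_+$ be such that $w(t)e^{-\sigma t}$ is nonincreasing. Then
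\begin{equation}\label{keyineq}
\int_{t_1}^T w(t)\,[c(t)-y(t)]\,dt\le w(t_1)\sum_i\big(k_i(t_1)-h_i(t_1)\big)^+.
\end{equation}
In particular, the integral is nonpositive if $t_1=0$.
\end{proposition}

\begin{proof}
Put $\psi(t)=\Psi(k(t),h(t))$ and $\mu(t)=\min_i h_i(t)/a_i$. All the functions $h_i/a_i$ solve the same linear equation. So the minimum is attained at a fixed index, and $\dot\mu+\sigma\mu=y$. Euler's identity for homogeneous functions and \eqref{shift} give, almost everywhere,
\[
\dot\psi+\sigma\psi=f(t,k)\sum_i s_i\,\partial_{k_i}\Psi+y-R(k,h)\,y.
\]
By \eqref{fcond}, $R(k,h)y\ge f(t,k)$. Hence, by Lemma~\ref{potential},
\begin{equation}\label{diffineq}
\dot\psi+\sigma\psi\le y-c
\end{equation}
at almost every time at which $\psi\le\mu$. As $c\ge0$, the function $e^{\sigma t}(\mu-\psi)$ is nondecreasing as long as it is nonnegative. Its initial value is $\mu(0)>0$, so it never reaches zero. Thus $\psi<\mu$ on $[0,T]$, and \eqref{diffineq} holds almost everywhere. Since $\psi\ge0$, it follows that
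\[
\int_{t_1}^\xi e^{\sigma t}(c-y)\,dt\le e^{\sigma t_1}\psi(t_1)\qquad(t_1\le\xi\le T).
\]
By Bonnet's theorem, the left side of \eqref{keyineq} is at most $w(t_1)\psi(t_1)$.

It remains to estimate $\psi(t_1)$. At time $t_1$, join the componentwise minimum of $k$ and $h$ to $k$ by a segment. Along it, $\Psi(\cdot,h)$ increases from $0$ to $\psi<\mu$, so all its partial derivatives are at most $1$ by Lemma~\ref{potential}. Therefore $\psi\le\sum_i(k_i-h_i)^+$.
\end{proof}

\section{General Optimal Economic Growth Problems}\label{sec-general}

We return to $(GP)$. Let $h$ and $y$ be the capital and the output generated by the constant policy $s\equiv\alpha$:
\begin{equation}\label{solow}
\dot h=\alpha\phi(h)-\sigma h,\qquad h(0)=k_0,\qquad y=\phi(h),\qquad c_\alpha=(1-\alpha)y.
\end{equation}

\begin{theorem}\label{main}
Suppose that $\phi$ satisfies $(E_\alpha)$ and $\omega$ is admissible. Then, for all values of the parameters,
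\begin{equation}\label{dominance}
V\le J(y)=J\Big(\frac{c_\alpha}{1-\alpha}\Big).
\end{equation}
If $\omega$ is also nonnegative, then $J(c_\alpha)\ge(1-\alpha)V$.
\end{theorem}

\begin{proof}
The last assertion follows from \eqref{dominance} and \eqref{scale}. Let $k$ and $c$ be generated by an arbitrary policy. We must show that $J(c)\le J(y)$. By \eqref{elast}, Proposition~\ref{key} applies with $d=1$, $a_1=\alpha$, and $f=\phi$.

\smallskip
\textit{Case 1: $\alpha\phi(k_0)\ge\sigma k_0$.} Then $h$ and $y$ are positive and nondecreasing. So $w(t)=\omega'_+(y(t))e^{-\lambda t}$ is finite, nonnegative, and nonincreasing. Concavity and Proposition~\ref{key} give
\begin{equation}\label{tangent}
J(c)-J(y)\le\int_0^T w\,(c-y)\,dt\le0.
\end{equation}

\textit{Case 2: $\alpha\phi(k_0)<\sigma k_0$.} Then $\dot h<0$ on $[0,T]$ and $y$ is nonincreasing. We first prove that
\begin{equation}\label{trunc}
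\int_0^T\min\{c,m\}\,dt\le\int_0^T\min\{y,m\}\,dt\qquad\text{for every }m>0.
\end{equation}
This is obvious if $m\le y(T)$. If $m\ge y(0)$, it follows from Proposition~\ref{key} with $w=1$ and $t_1=0$. Otherwise choose $t_1\in(0,T)$ with $y(t_1)=m$, and put
\[
h_1=h(t_1),\qquad B=\int_0^{t_1}(m-c)^+\,dt.
\]
By Proposition~\ref{key}, the left side of \eqref{trunc} minus the right side is at most
\[
-B+\int_{t_1}^T(c-y)\,dt\le-B+(k(t_1)-h_1)^+.
\]
So it suffices to prove that
\begin{equation}\label{lead}
k(t_1)-h_1\le B.
\end{equation}

Assume that $k(t_1)>h_1$, and let $t_2$ be the last time before $t_1$ at which $k=h$. On $[t_2,t_1]$ the ratio $r=k/h$ is at least $1$. Using \eqref{elast} and $r^\alpha\le1-\alpha+\alpha r$, we get
\[
h\dot r=\phi(k)-c-\alpha ry\le(r^\alpha-\alpha r)y-c\le(1-\alpha)y-m+(m-c)^+.
\]
Since $h\ge h_1$ on this interval,
\begin{equation}\label{ratio}
r(t_1)-1\le Q+\frac B{h_1},\qquad\text{where }Q=\int_{t_2}^{t_1}\frac{(1-\alpha)y-m}{h}\,dt.
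\end{equation}
The function $g(x)=[\sigma-\alpha\phi(x)/x]^{-1}$ is positive on $[h_1,h(t_2)]$, because $\dot h<0$. It is nonincreasing there, because $\phi(x)/x$ is. Substitute $x=h(t)$, apply Bonnet's theorem, and use $\phi(x)\le m(x/h_1)^\alpha$. For some $\xi\ge h_1$,
\begin{align*}
Q&=\int_{h_1}^{h(t_2)}g(x)\,\frac{(1-\alpha)\phi(x)-m}{x^2}\,dx
=g(h_1)\int_{h_1}^{\xi}\frac{(1-\alpha)\phi(x)-m}{x^2}\,dx\\
&\le m\,g(h_1)\int_{h_1}^\xi\frac{(1-\alpha)(x/h_1)^\alpha-1}{x^2}\,dx
=\frac{m\,g(h_1)}{h_1}\Big[\frac{h_1}\xi-\Big(\frac{h_1}\xi\Big)^{1-\alpha}\Big]\le0.
\end{align*}
Multiplying \eqref{ratio} by $h_1$ gives \eqref{lead}. This proves \eqref{trunc}.

Let $[0,M]$ contain the ranges of $c$ and $y$. On this interval, $\omega$ is a uniform limit of its piecewise linear interpolants. Each of them has the form $\omega(0)+\sum_j b_j\min\{\cdot,m_j\}$ with $b_j\ge0$ and $m_j>0$. Since \eqref{trunc} holds for every horizon,
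\[
\int_0^\xi[\omega(c)-\omega(y)]\,dt\le0\qquad(0\le\xi\le T).
\]
Bonnet's theorem with the weight $e^{-\lambda t}$ now gives $J(c)\le J(y)$.
\end{proof}

\begin{remark}\label{local}
The proof works with any nonnegative nonincreasing discount factor in place of $e^{-\lambda t}$. Also, $(E_\alpha)$ is needed only on a compact interval of $(0,\infty)$ that contains all feasible capital paths, since $\phi$ can be continued by constants outside that interval.
\end{remark}

\begin{remark}
Inequality \eqref{dominance} does not come from a pointwise bound $c\le y$, and the concavity of $\omega$ cannot be dropped. Take $\phi(k)=k^\alpha$ in Case~1. A planner who saves everything until shortly before $T$ can then consume more than $y(T)=\max y$. For $\omega(c)=(c-y(T))^+$, one has $J(y)=0<V$.
\end{remark}

The argument of Case~1 also applies to the model \eqref{two}. That model includes $f(t,k)=A(t)\prod_i k_i^{a_i}$, and hence the technology with physical and human capital of Mankiw, Romer, and Weil \cite{MRW}.

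\begin{theorem}\label{several}
In the model \eqref{fcond}--\eqref{two}, suppose that one of the following holds:
\begin{enumerate}[\rm(a)]
\item $\omega(c)=c$;
\item $f$ does not depend on $t$, and $\omega(c)=c^\beta$ with $\beta\in(0,1]$;
\item $y$ is nondecreasing, and $\omega$ is admissible and nonnegative.
\end{enumerate}
Then $J(c)\le J(y)$ for every policy. The constant rates $s_i\equiv a_i$ yield at least $1-\sum_i a_i$ times the optimal value.
\end{theorem}

\begin{proof}
In view of \eqref{tangent} and \eqref{scale}, it suffices to check that $\omega'_+(y(t))e^{-(\lambda+\sigma)t}$ is nonincreasing. This is clear in cases (a) and (c). In case (b), let $t<t'$. Then $h_i(t)\le e^{\sigma(t'-t)}h_i(t')$ for all $i$, so \eqref{fcond} shows that $y(t)e^{\alpha\sigma t}$ is nondecreasing. Hence
\[
y^{\beta-1}e^{-(\lambda+\sigma)t}=(ye^{\alpha\sigma t})^{\beta-1}\,e^{-[\lambda+\sigma-\alpha(1-\beta)\sigma]t}
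\]
is a product of positive nonincreasing functions.
\end{proof}

In case (a), the constant rates use no information about future productivity. They are nevertheless compared with a planner who knows its whole path.

\section{Typical Optimal Economic Growth Problems}\label{sec-typical}

The typical problems of \cite[Section~4]{Huong} have $\phi(k)=Ak^\alpha$ and $\omega(c)=c^\beta$, with $A>0$ and $\alpha,\beta\in(0,1]$. For $\alpha<1$, the policy $s\equiv\alpha$ is the golden rule, and \eqref{dominance} reads
\begin{equation}\label{typical}
J(c_\alpha)\ge(1-\alpha)^\beta V.
\end{equation}
We now show that the problems with $\beta=1$ are asymptotically extremal for Theorem~\ref{main}. Put
\[
p=\frac1{1-\alpha},\qquad\gamma=\frac\alpha{1-\alpha}=p-1.
\]

\begin{proposition}\label{limit}
Let $\phi(k)=k^\alpha$ with $\alpha\in(0,1)$, $\omega(c)=c$, and $\lambda=0$. Take positive sequences $\sigma_j\to0$ and $k_{0,j}\to0$. Denote by $J_j(T,s)$ and $V_j(T)$ the value of a policy $s$ and the optimal value for these data and the horizon $T$.
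\begin{enumerate}[\rm(a)]
\item For every $T>0$, uniformly over constant policies $s\in[0,1]$,
\[
J_j(T,s)/V_j(T)\longrightarrow(1-s)(s/\alpha)^\gamma.
\]
The maximum of this limit is $1-\alpha$, attained at $s=\alpha$.
\item Let $s_j$ be policies on $[0,\infty)$ with $\liminf_j J_j(T,s_j)/V_j(T)\ge1-\alpha$ for every $T>0$. Then, for every $T>0$,
\[
\int_0^Ts_j\,dt\longrightarrow\alpha T\qquad\text{and}\qquad J_j(T,s_j)/V_j(T)\longrightarrow1-\alpha.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
For a policy $s$, define
\[
S(t)=\int_0^ts,\qquad K(t)=[(1-\alpha)S(t)]^p,\qquad\Gamma_T(S)=\int_0^TK^\alpha\,dt-K(T).
\]
Since $\dot K=sK^\alpha$, we also have $\Gamma_T(S)=\int_0^T(1-s)K^\alpha dt$. In the $j$th problem, $x=k^{1-\alpha}$ satisfies
\[
\dot x=(1-\alpha)(s-\sigma_jx),\qquad 0\le x\le k_{0,j}^{1-\alpha}+T.
\]
So $k\to K$, uniformly on $[0,T]$ and uniformly in $s$. As $J_j(T,s)=\int_0^T(k^\alpha-\sigma_jk)\,dt-k(T)+k_{0,j}$, it follows that
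\begin{equation}\label{unif}
\sup_s|J_j(T,s)-\Gamma_T(S)|\longrightarrow0.
\end{equation}

(a) Let $H(t)=[\alpha(1-\alpha)t]^p$, so that $\dot H=\alpha H^\alpha$. For a constant $s$, one has $K=(s/\alpha)^pH$ and
\[
\Gamma_T(S)=(1-s)(s/\alpha)^\gamma\,H(T)/\alpha.
\]
By Theorem~\ref{main} and \eqref{unif}, $\limsup_jV_j(T)\le H(T)/\alpha$. Now take $s=1$ on $[0,\alpha T]$ and $s=0$ afterwards. (This switching policy is well known; see, e.g., \cite{Tauchnitz}.) It gives
\[
\Gamma_T(S)=(1-\alpha)T\,H(T)^\alpha=H(T)/\alpha.
\]
Thus $V_j(T)\to H(T)/\alpha$, which proves the limit in (a). Differentiation shows that $(1-s)s^\gamma$ is largest at $s=\gamma/(1+\gamma)=\alpha$.

(b) The primitives $S_j$ are $1$-Lipschitz and vanish at $0$. By the Arzel\`a--Ascoli theorem and \eqref{unif}, it suffices to show that every locally uniform limit $S$ of a subsequence is $S(t)=\alpha t$. For such a limit, the hypothesis gives
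\[
\alpha\Gamma_T(S)\ge(1-\alpha)H(T)\qquad\text{for all }T>0.
\]
Regard $z=K/H$ as a function of $u=H(t)\in(0,\infty)$. It is continuous, and $0\le z\le\alpha^{-p}$. Since $du=\alpha H^\alpha dt$, the last inequality becomes
\[
\int_0^uz(v)^\alpha\,dv-\alpha u\,z(u)\ge(1-\alpha)u\qquad(u>0).
\]
Put $Z(u)=u^{-1}\int_0^uz$, so that $z=Z+uZ'$. Jensen's inequality gives $u^{-1}\int_0^uz^\alpha\le Z^\alpha$. Therefore
\[
\alpha uZ'(u)\le-\delta(Z(u)),\qquad\text{where }\delta(Z)=1-\alpha+\alpha Z-Z^\alpha.
\]
The function $\delta$ is nonnegative and vanishes only at $1$. So $Z$ is nonincreasing. Being bounded, it has finite limits at $0$ and at $\infty$, and $\int_0^\infty\delta(Z(u))\,du/u<\infty$. This forces both limits to be $1$. Hence $Z\equiv1$, $z\equiv1$, and $S(t)=\alpha t$.
\end{proof}

By (a), a constant rate chosen with full knowledge of the data cannot guarantee more than $1-\alpha$. By (b), neither can an arbitrary policy chosen with knowledge of everything but the horizon.

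\begin{definition}
The \textit{guarantee} $G_\alpha(s)$ of a policy $s:[0,\infty)\to[0,1]$ is the largest $\rho\in[0,1]$ such that $J(c_s)\ge\rho V$ for all $\phi$ satisfying $(E_\alpha)$, all nonnegative admissible $\omega$, and all values of the parameters.
\end{definition}

\begin{theorem}\label{unique}
Let $\alpha\in(0,1)$. Every policy satisfies $G_\alpha(s)\le1-\alpha$, with equality if and only if $s=\alpha$ almost everywhere. For a constant policy $s\in[0,1]$,
\begin{equation}\label{exact}
G_\alpha(s)=(1-s)\min\{1,s/\alpha\}^{\alpha/(1-\alpha)}.
\end{equation}
\end{theorem}

\begin{proof}
If $G_\alpha(s)\ge1-\alpha$, then Proposition~\ref{limit}(b) with $s_j=s$ gives $\int_0^Ts=\alpha T$ for all $T$. Hence $s=\alpha$ almost everywhere. It therefore remains to prove \eqref{exact}.

Let $s$ be constant. Proposition~\ref{limit}(a) gives $G_\alpha(s)\le(1-s)(s/\alpha)^\gamma$. For $\omega(c)=c$, the ratio of $J(c_s)$ to the value of zero saving tends to $1-s$ as $T\to0$. So $G_\alpha(s)\le1-s$ as well.

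For the reverse inequality we may assume that $s>0$. Put $\theta=\min\{1,s/\alpha\}^p$, and let $h,y$ be as in \eqref{solow}. By \eqref{elast}, $\phi(\theta h)\ge\theta^\alpha\phi(h)$. Hence
\[
\frac d{dt}(\theta h)\le\alpha\theta^{1-\alpha}\phi(\theta h)-\sigma\theta h\le s\phi(\theta h)-\sigma\theta h,\qquad\theta h(0)\le k_0.
\]
The comparison theorem for scalar differential equations gives $k\ge\theta h$, and so $c_s\ge(1-s)\theta^\alpha y$. By \eqref{scale} and Theorem~\ref{main}, $J(c_s)\ge(1-s)\theta^\alpha V$.
\end{proof}

\section{Further Discussions}\label{sec-further}

We first show that, for concave production, an elasticity bound is necessary for any guarantee of the above kind. We then consider the other special saving behavior mentioned in \cite{Huong}.

\subsection{The labor share and the number of revisions}

Let $\phi:\R_+\to\R_+$ be continuous, concave, and not identically zero. Then $\phi$ is nondecreasing, it is positive on $(0,\infty)$, and $\phi(k)/k$ is nonincreasing. The infimum of its \textit{labor share} is
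\[
\ell(\phi)=\inf_{k>0}\Big(1-\frac{k\phi'_-(k)}{\phi(k)}\Big)\in[0,1].
\]
A policy has \textit{at most $N$ revisions} if it is piecewise constant with at most $N$ jumps. Such policies are the simplest ones that have the regularity property of \cite[Definition~5.1]{Huong}.

\begin{theorem}\label{dichotomy}
For a continuous concave $\phi:\R_+\to\R_+$ that is not identically zero, the following are equivalent:
\begin{enumerate}[\rm(a)]
\item $\ell(\phi)>0$;
\item there are a constant policy $s$ and $\rho>0$ such that $J(c_s)\ge\rho V$ for all nonnegative admissible $\omega$ and all values of the parameters;
\item there are $N$ and $\rho>0$ such that, for each nonnegative admissible $\omega$ and each choice of the parameters, some policy $s$ with at most $N$ revisions satisfies $J(c_s)\ge\rho V$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a), and choose $\alpha\in(0,1)$ with $\alpha\ge1-\ell(\phi)$. The locally Lipschitz function $\log\phi(k)-\alpha\log k$ has a nonpositive derivative almost everywhere. So $(E_\alpha)$ holds, and Theorem~\ref{main} gives (b). Clearly (b) implies (c).

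Now suppose that $\ell(\phi)=0$. For each integer $n\ge2$, we construct a problem in which
\begin{equation}\label{gap}
V\ge\frac{\sqrt n}{25},\qquad J(c_s)\le4N+1\quad\text{for every policy $s$ with at most $N$ revisions.}
\end{equation}
This will disprove (c).

\smallskip
\textit{Step 1: an almost linear range of $\phi$.} Choose $L\ge1+\log n$ so large that
\begin{equation}\label{L}
8L^{-1/2}+4e^{-L/8}\le1/n.
\end{equation}
Put $T=(n+1)L$ and $\varepsilon=e^{-T-1}/T$. Since $\ell(\phi)=0$, there is $b>0$ with $b\phi'_-(b)\ge(1-\varepsilon)\phi(b)$. A change of the time unit multiplies $\phi$ by a constant. It also rescales $T,\lambda,\sigma$ and the argument and values of $\omega$, all of which are ours to choose. We may therefore assume that $\phi(b)=b$, and take the horizon $T$ in the new unit. Concavity gives
\[
k\le\phi(k)\le b-(1-\varepsilon)(b-k)\le k+\varepsilon b\qquad(0<k\le b).
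\]
Take $k_0=be^{-T}$ and $\sigma=1/T$. Every feasible path satisfies $k\ge k_0/e=\varepsilon bT$. As long as $k\le b$, we thus have
\[
k\le\phi(k)\le(1+1/T)k,\qquad s-1/T\le\dot k/k\le s.
\]
In particular $k(t)\le k_0e^t$, so $k$ cannot reach $b$ before time $T$, and these estimates hold on all of $[0,T]$. With $\eta=1-s$ and $D(t)=\int_0^t\eta$, they give
\begin{equation}\label{cons}
e^{-1}\eta(t)e^{t-D(t)}\le c_s(t)/k_0\le2\eta(t)e^{t-D(t)}.
\end{equation}

\textit{Step 2: the preferences.} Take $\lambda=1/2$, $t_j=jL$, and
\[
\omega(c)=\sum_{j=1}^ne^{t_j/2}\min\Big\{1,\frac{e^{-t_j}c}{2k_0}\Big\}.
\]
This utility is nonnegative and admissible. We have $J(c_s)=\sum_jW_j$, where
\[
W_j=\int_0^Te^{-(t-t_j)/2}\min\Big\{1,\frac{e^{-t_j}c_s(t)}{2k_0}\Big\}dt.
\]

\textit{Step 3: a good policy.} Let $\eta=1/n$ on the $n$ intervals $[t_j+\log n,\ t_j+\log n+1]$, which are disjoint and lie in $[0,T]$. Let $\eta=0$ elsewhere. Then $D\le1$. On the $j$th interval, \eqref{cons} shows that the integrand of $W_j$ is at least $(en)^{-1/2}e^{-2}/2$. Hence $V\ge e^{-5/2}\sqrt n/2\ge\sqrt n/25$.

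\smallskip
\textit{Step 4: policies with few revisions.} Write $u=t-t_j$. By \eqref{cons}, the integrand of $W_j$ is at most $e^{-u/2}\min\{1,\eta e^{-D}e^u\}$. Since
\begin{equation}\label{kappa}
\int_{-\infty}^\infty e^{-u/2}\min\{1,\kappa e^u\}\,du=4\sqrt\kappa\qquad(\kappa>0),
\end{equation}
we always have $W_j\le4$. Suppose that $s$ is constant on the window $|u|<L/2$. For $|u|\le L/4$ we then have $D\ge\eta L/4$, and so $\eta e^{-D}\le4/L$. For $|u|>L/4$ the integrand is at most $e^{-|u|/2}$. By \eqref{kappa} and \eqref{L},
\[
W_j\le8L^{-1/2}+4e^{-L/8}\le1/n.
\]
The $n$ windows are disjoint, so at most $N$ of them contain a revision. Summing over $j$ completes the proof of \eqref{gap}.
\end{proof}

The Cobb--Douglas function has $\ell(\phi)=1-\alpha$. The AK function has $\ell(\phi)=0$. So does every CES function $(ak^q+1-a)^{1/q}$ with $a\in(0,1)$ and $0\ne q<1$, because its capital share tends to $1$ at zero or at infinity. For a CES function, Remark~\ref{local} still gives a guarantee that depends on the range of feasible capital.

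\subsection{The classical saving behavior}

In the simplest form of the classical saving behavior, all profits are saved and all wages are consumed. This is the feedback rule $s=k\phi'(k)/\phi(k)$. For Cobb--Douglas production it coincides with $s\equiv\alpha$, so it may seem the natural extension of the golden rule to other technologies. However, it has no uniform guarantee.

\begin{proposition}
For each $\alpha\in(0,1)$ there is a concave, continuously differentiable $\phi$ satisfying $(E_\alpha)$ such that, for $\omega(c)=c$, $\lambda=0$, and suitable $T,\sigma,k_0$, the rule $s=k\phi'(k)/\phi(k)$ yields an arbitrarily small fraction of $V$.
\end{proposition}

\begin{proof}
Let $\phi(k)=1-\alpha+\alpha k$ for $k\le1$, and $\phi(k)=k^\alpha$ for $k\ge1$. This function is concave, continuously differentiable, and has elasticity at most $\alpha$. Take $\sigma=1/T$ and $k_0=e^{-T}$. Under the rule, $k(t)=k_0e^{(\alpha-\sigma)t}<1$ and $c=1-\alpha$. Its value is thus $(1-\alpha)T$.

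Now take $s=1$ on $[0,T/2]$ and $s=0$ afterwards. Since $\phi(k)\ge k^\alpha$, the function $x=k^{1-\alpha}$ satisfies $\dot x\ge(1-\alpha)(s-\sigma x)$. Hence $x\ge(1-\alpha)T/(2e)$ on $[T/2,T]$, and
\[
V\ge\frac T2\Big(\frac{(1-\alpha)T}{2e}\Big)^{\gamma}.
\]
It remains to let $T\to\infty$.
\end{proof}

So saving an upper bound of the capital share is safe in the sense of Theorem~\ref{main}, while saving the current capital share is not. We close with two questions that our arguments do not settle.

\smallskip
\textbf{Open question 1.} \textit{For a typical problem with fixed $\alpha,\beta\in(0,1)$, what is the exact worst-case fraction of $V$ attained by the best constant rate?} By \eqref{typical}, it is at least $(1-\alpha)^\beta$.

\smallskip
\textbf{Open question 2.} \textit{For $d\ge2$ and a time-independent technology, does Theorem~\ref{several} hold for every nonnegative admissible utility?}

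\end{document}
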